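# When Is a Deadline the Best Way to Buy Early Effort?

Claude

*Autonomous unpublished manuscript*

### *A Sharp Threshold for Timeliness Sensitive Contests with Capped Rewards*

**Abstract.** In the timeliness sensitive Tullock contest of Xu et al., the largest reward a contributor can earn depends on when he joins. The simplest such rule is a deadline, and we ask when it is also the best. Contributors arrive by a Poisson process, know only their own joining times and play a symmetric equilibrium. The payment may never exceed the budget. The requester maximizes expected effort, weighted by a continuous nonincreasing function of time that vanishes at infinity. We prove that a deadline is optimal among all rules whose maximum rewards depend on the arrival times, with or without a nature player, if and only if the best deadline without a nature player admits at least $m^*\approx6.358$ contributors on average. This constant is the same for every weight function and arrival rate. Below it, a grace period with a reduced reward is strictly better. For a fixed number of i.i.d. contributors we prove a corresponding dominance threshold. The form of the budget matters: if it binds only in expectation and there is no nature player, deadlines are suboptimal at high arrival rates for weights with a finite negative initial slope.

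## I. Introduction

Reports on parking, noise or air quality lose value as they age. The people who can supply them reach the sensing site at times that the requester does not control. The requester therefore wants to direct a limited reward toward early contributors while keeping enough rivals in the contest to make them work.

Xu, Zhou, Mao, Chen and Li [1] model this problem as a Tullock contest [2] in which the maximum reward depends on the joining time. A *nature player* lets the requester keep part of the money. They propose three strategies: reward the earliest $n$ contributors, reward everybody who joins before a termination time, or decrease the reward linearly. For private joining times, they tune one parameter in each family and evaluate the first two by simulation.

These families are a small part of the design space. A deadline looks especially crude, since it treats almost equally valuable contributions on its two sides in opposite ways. This suggests a question: *can a deadline be exactly optimal among all reward rules, even when the value of a contribution decays smoothly, and if so, when?*

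The answer depends on how contributors react to uncertainty about their rivals. For a given mean and a given largest individual effort, all-or-nothing participation makes the rivals' total effort as dispersed as possible. Dispersion raises the marginal return to effort in a large crowd. In a small crowd it lowers that return, because a contributor may find himself alone. We locate the point at which the two effects balance.

Our contributions are as follows. They concern symmetric equilibria, and the first three assume that the payment can never exceed the budget.

- For Poisson arrivals, every equilibrium whose *effective crowd* is at least $m^*\approx6.358$ is weakly dominated by a single deadline, simultaneously for all timeliness weights (Theorem 1).
- For Poisson arrivals of rate $\lambda$ and a continuous weight decreasing to zero, a deadline is optimal if and only if the weight at time $m^*/\lambda$ is at least a fraction $\theta^*\approx0.6986$ of its average up to that time (Theorem 2). The earliest-$n$ and linearly decreasing strategies are then strictly worse.
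- For $N\ge4$ i.i.d. contributors, we find the exact participation level from which a deadline dominates. For $N\le3$, every deadline that excludes some joining times and has no nature player can be improved (Theorem 3).
- Under an expected budget, with no nature player and rewards depending on one's own time, we compute the leading efficiency loss at high arrival rates for weights with a finite negative initial slope. Its constant is $4/3$ for the best rules and $\sqrt2$ for the best deadlines (Theorem 4).

Section II gives the model and Section III reduces the design problem to two inequalities. Section IV treats the open system. Section V treats the closed system and the expected budget. Section VI evaluates the criterion, Section VII discusses related work and Section VIII concludes. Proofs are in the appendices.

## II. System Model

This section defines the admissible rules and the two stages of the game.

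### A. Basic Model

Contributors join at the points of a Poisson process of rate $\lambda>0$ on $[0,\infty)$. A *reward rule* consists of a nature effort $e_0\ge0$ and a measurable function $b\ge0$. Contributor $i$ joins at time $t_i$, exerts effort $e_i\ge0$ at unit marginal cost and receives

$$r_i=b(t_i,\mathbf t_{-i})\,\frac{e_i}{e_0+\sum_je_j}.$$

Here $\mathbf t_{-i}$ is the set of the other joining times, and $0/0=0$. The total payment is $R=\sum_ir_i$.

**Definition 1** *(Capped Rule).* A rule is *capped* if $b\le B$, where $B>0$ is the budget.

The cap says exactly that $R\le B$ for all efforts and joining times. For a constant $b\le B$, the capped rules include the three strategies of [1], with any $e_0$:

- *Termination time:* the maximum reward is $b$ if $t_i\le T$ and zero otherwise.
- *Earliest-$n$:* it is $b$ for the first $n$ arrivals and zero for the others.
- *Linearly decreasing:* it is $(b-ct_i)_+$, where $c>0$.

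We call the termination time strategy with $b=B$ and $e_0=0$ a *plain deadline*.

**Assumption 1.** The timeliness weight $w$ is continuous and nonincreasing, with $w(0)>0$ and $w(t)\to0$ as $t\to\infty$.

### B. The Two-Stage Game

**Stage-II.** Each contributor knows only his own joining time, so the other arrivals form a Poisson process of rate $\lambda$ from his point of view [5]. If they use the strategy $e(\cdot)$, he faces the total effort $S=e_0+\sum_{j\ne i}e(t_j)$.

**Definition 2** *(Bayesian Nash Equilibrium).* A measurable function $e:[0,\infty)\to[0,\infty)$ is a BNE if, for every $t$, the effort $e(t)$ maximizes $\mathbb E[b(t,\mathbf t_{-i})\,y/(S+y)]-y$ over $y\ge0$.

All equilibria in this paper are thus symmetric. We disregard those that vanish almost everywhere, since they give the requester nothing.

**Stage-I.** The requester's expected utility and efficiency are

$$\mathcal U=\lambda\int_0^\infty w(t)e(t)\,dt,\qquad \mathcal E=\mathcal U/B .$$

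A rule with a BNE is *optimal* if it maximizes $\mathcal E$ over all capped rules and all their BNEs. We do not need uniqueness of equilibrium for the competing rules.

### C. Comparison with Existing Models

- **Budget.** In [1] the budget binds in expectation, and the main objective is the expected ratio of realized utility to realized payment. We use a fixed prize fund, as is usual in contest design. Section V-B shows that the form of the budget changes the answer.
- **Design space.** The analysis of earliest-$n$ in [1] replaces the event of being among the first $n$ by its probability. Both that version and the literal rule belong to our class.
- **Beliefs.** For deadlines in the open system, [1] counts rivals by a truncated Poisson law. We use the Poisson law seen by an arriving contributor.

## III. Equilibria of General Reward Rules

We optimize over effort profiles and recover the rule afterwards, as Fu and Wu [10] do for biased contests.

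### A. Attainable Efficiencies

A *profile* is a number $x_0\ge0$ together with a measurable function $x:[0,\infty)\to[0,1]$ such that $0<\int x<\infty$. Put

$$\phi(z)=\frac z{(1+z)^2},\qquad X=x_0+\sum_jx(t_j),\qquad J(x_0,x)=\Big(\lambda\int wx\Big)\,\mathbb E\phi(X),$$

where the sum runs over the Poisson process. The *effective crowd* of the profile is $m=\mathbb EX=x_0+\lambda\int x$.

**Lemma 1** *(Reduction to Profiles).*

1. If $e$ is a BNE of a capped rule and $\bar e=\operatorname{ess\,sup}e$, then $(e_0/\bar e,e/\bar e)$ is a profile, and $\mathcal E\le J(e_0/\bar e,e/\bar e)$.
2. For every profile, some capped rule depending only on one's own joining time has a BNE proportional to $x$ with $\mathcal E=J(x_0,x)$. Its nature effort is zero if $x_0=0$.
3. A BNE of a termination time strategy has a profile of the form $(a,\mathbf 1_{[0,T]})$.

**Proof:** See Appendix-I.A. ∎

The effective crowd of an equilibrium is therefore its expected total effort, nature included, in units of the largest individual effort. For a plain deadline it equals $\lambda T$.

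Let $K_\mu$ be a Poisson variable with mean $\mu$, and define

$$h(a,\mu)=\mathbb E\phi(a+K_\mu),\qquad g(m)=h(0,m),\qquad W(m)=\lambda\int_0^{m/\lambda}w .$$

Under the plain deadline $T=m/\lambda$, each admitted contributor exerts the effort $Bg(m)$, as in [6]. The efficiency is

$$V(m)=W(m)g(m).$$

### B. The Critical Crowd

Replacing a little nature effort by the same expected effort from actual contributors changes $h$ at the rate

$$D(a,\mu):=h_\mu-h_a=\mathbb E\,\delta(a+K_\mu),$$

where

$$\delta(z)=\phi(z+1)-\phi(z)-\phi'(z)=\frac{z^2-3}{(z+1)^3(z+2)^2}.$$

The sequence $\delta(0),\delta(1),\dots$ changes sign once. Hence the equation

$$\sum_{k\ge0}\frac{k^2-3}{(k+1)^3(k+2)^2}\,\frac{m^k}{k!}=0\tag{1}$$

has a unique positive root $m^*$, and $D(0,m)$ has the sign of $m-m^*$. We also set

$$\theta^*=-\frac{m^*g'(m^*)}{g(m^*)},\qquad \alpha=\frac{m^*}{\theta^*}-m^*.$$

Numerically, $m^*\approx6.358$, $\theta^*\approx0.6986$ and $\alpha\approx2.743$.

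**Lemma 2** *(Extremal Profiles).* For every profile with effective crowd $m$ there is an $a\in[0,m]$ such that

$$\mathbb E\phi(X)\le h(a,m-a),$$

and $a>0$ unless $x_0=0$ and $x\in\{0,1\}$ almost everywhere. Moreover, $h(a,m-a)<g(m)$ whenever $m\ge m^*$ and $0<a\le m$.

**Proof:** See Appendix-I.B. ∎

Lemma 2 settles the comparison among rules with the same large effective crowd. A smooth rule with a small crowd could still beat a deadline with a large one. The next lemma controls this possibility.

**Lemma 3** *(Comparison across Crowd Sizes).* The function

$$H(a,\mu)=(\alpha+a+\mu)\,h(a,\mu)$$

attains its maximum over $[0,\infty)^2$ at $(0,m^*)$ and nowhere else.

**Proof:** See Appendix-II. ∎

## IV. Open Crowdsensing System

We first compare one equilibrium with one deadline, and then decide when a deadline solves Stage-I.

**Theorem 1** *(Dominance of Deadlines).* Let a BNE of a capped rule have effective crowd $m\ge m^*$. Then the plain deadline $T=m/\lambda$ is at least as efficient for every weight satisfying Assumption 1. It is strictly more efficient unless $e_0=0$ and $e\in\{0,\bar e\}$ almost everywhere.

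**Proof:** See Appendix-I.C. ∎

**Theorem 2** *(Sharp Threshold).* Under Assumption 1 a best plain deadline exists, and the following statements are equivalent.

- **(a)** Some termination time strategy, with any $e_0\ge0$ and $b\le B$, is optimal among all capped rules.
- **(b)** Every best plain deadline $T$ satisfies $\lambda T\ge m^*$.
- **(c)** With $T_c=m^*/\lambda$,

$$\boxed{\,w(T_c)\ \ge\ \theta^*\cdot\frac1{T_c}\int_0^{T_c}w(t)\,dt\,}\tag{2}$$

If they hold, every best plain deadline is optimal, and every optimal equilibrium has $e_0=0$ and $e\in\{0,\bar e\}$ almost everywhere.

**Proof:** See Appendix-I.D. ∎

When (2) fails, the proof constructs an improvement: a reduced reward in a short window around the deadline.

**Corollary 1.** Under Assumption 1 and (2), every BNE of a capped earliest-$n$ or linearly decreasing strategy is strictly less efficient than the best plain deadline. The same holds for every capped rule with $e_0>0$.

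**Proof:** See Appendix-I.E. ∎

**Remark 1.** Theorem 1 does not use continuity of $w$. It therefore also covers the step weights considered in [1].

## V. Closed System and Expected Budget

We now vary the arrival model and the budget in turn.

### A. Closed Crowdsensing System

Let there be $N\ge2$ contributors. Their joining times are i.i.d. with a distribution $F$ that has a positive density on its support $[0,\bar t]$. Now $\mathcal U=N\int we\,dF$. The *effective participation* of a symmetric BNE is $p=\int e\,dF/\bar e$. Define

$$D_N(p)=\sum_{k=0}^{N-2}\binom{N-2}{k}p^k(1-p)^{N-2-k}\,\delta(k).$$

**Theorem 3** *(Threshold in the Closed System).* For $N\ge4$, the function $D_N$ has a unique zero $p_N\in(0,1)$, and $Np_N\to m^*$. Put $p_2=p_3=1$. Under Assumption 1:

1. If $N\ge4$ and a symmetric BNE of a capped rule has $p\ge p_N$, then the plain deadline with $F(T)=p$ is at least as efficient, for every weight.
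2. For every weight, each plain deadline with $0<F(T)<p_N$ is strictly less efficient than some capped rule.

**Proof:** See Appendix-I.F. ∎

For example, $p_4\approx0.97$ and $p_{20}\approx0.29$.

### B. Budget Binding in Expectation

Return to the open system and replace the cap by the constraint $\mathbb E[R]=B$. Equilibria scale with the rule, so the efficiency is $\mathcal E'=\mathcal U/\mathbb E[R]$.

**Theorem 4** *(Deadlines under an Expected Budget).* Consider bounded rules $b(t)$ that depend only on one's own joining time, with $e_0=0$. Let $w$ satisfy Assumption 1 and $w(t)=1-\kappa t+o(t)$ as $t\to0$, where $\kappa>0$. As $\lambda\to\infty$,

$$\sup_{\text{rules}}\mathcal E'=1-\Big(\frac43+o(1)\Big)\sqrt{\frac\kappa\lambda},\qquad \sup_{\text{deadlines}}\mathcal E'=1-\big(\sqrt2+o(1)\big)\sqrt{\frac\kappa\lambda}.$$

The first value is achieved asymptotically by a linearly decreasing effort profile.

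**Proof:** See Appendix-I.G. ∎

**Remark 2.** For a fixed weight, (2) holds for all large $\lambda$. Thus, for the weights of Theorem 4 and high arrival rates, a deadline is exactly optimal under the cap and strictly suboptimal under the expected budget.

## VI. Performance Evaluation

Criterion (2) requires no equilibrium computation. For each weight below, with time scale $\ell$, it reduces to a lower bound on $\lambda\ell$. We write $u=m^*/(\lambda\ell)$ and round the thresholds.

| Weight $w(t)$ | Criterion (2) | A deadline is optimal iff |
|---|---|---|
| $\mathrm e^{-t/\ell}$ | $u/(\mathrm e^u-1)\ge\theta^*$ | $\lambda\ell\ge9.36$ |
| $(1-t/\ell)_+$ | $u\le(1-\theta^*)/(1-\theta^*/2)$ | $\lambda\ell\ge13.72$ |
| $(1+t/\ell)^{-2}$ | $1/(1+u)\ge\theta^*$ | $\lambda\ell\ge14.73$ |
| $(1+t/\ell)^{-3}$ | $2/((1+u)(2+u))\ge\theta^*$ | $\lambda\ell\ge24.05$ |

With exponential decay, about 6.5 arrivals per half-life of the data already make a deadline optimal among capped rules.

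## VII. Related Work

The earlier literature falls into two groups.

**Discrimination in contests.** Yang et al. [3] used a proportional reward for crowdsensing. Luo et al. [4] optimized a prize that depends on the winner's contribution when costs are private. Under complete information, optimal biases are studied in [9], [10], differential prize taxation in [11], and the design of subordinates' valuations in [12]. In rank-order contests, Elkind et al. [13] design prizes for a target group, and Liu et al. [14] optimize entry restrictions. The closest work is [1], from which we take the contest function, the nature player and the three strategies. It does not compare them with general rules when joining times are private.

**Random numbers of contestants.** Myerson and Wärneryd [6] and Lim and Matros [7] analyze symmetric contests with an uncertain population. The equilibrium under a plain deadline is a case of their models. Fu et al. [8] design contests with costly endogenous entry. In these models all entrants face the same prize, whereas our requester can induce any mixture of effort levels.

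Our sign-change arguments are classical tools of total positivity [15], which Ryvkin and Drugov [16] applied to tournaments with a random number of players. To our knowledge, Lemmas 2 and 3 and the resulting thresholds are new.

## VIII. Conclusion

With Poisson arrivals, capped rewards and a continuous weight decreasing to zero, one universal number decides whether a deadline is the best timeliness sensitive reward rule. If the best plain deadline admits at least $m^*$ contributors on average, then ranks, graded rewards and a nature player bring no gain. Otherwise no termination time strategy is optimal. We have not identified the optimal rule below the threshold. For the closed system we have found the dominance threshold, but not a counterpart of criterion (2).

## Appendix-I: Proofs and Derivations

We use two standard identities for the Poisson process [17], valid for measurable $f\ge0$:

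$$\mathbb E\sum_if(t_i,\mathbf t_{-i})=\lambda\int\mathbb Ef(t,\mathbf t)\,dt,\qquad \mathbb E\,\mathrm e^{-\sum_if(t_i)}=\exp\Big(-\lambda\int(1-\mathrm e^{-f})\Big).$$

Write

$$\langle f\rangle=\int_0^\infty(1-s)\mathrm e^{-s}f(s)\,ds,\qquad \Gamma(s)=s-1+\mathrm e^{-s}.$$

Both $\Gamma(s)$ and $\Gamma(s)/s$ are positive and strictly increasing for $s>0$. Direct integration gives $\phi(z)=\langle\mathrm e^{-sz}\rangle$ and $\delta(z)=\langle\Gamma\mathrm e^{-sz}\rangle$. Hence, if $X\ge0$ has Laplace transform $L$,

$$\mathbb E\phi(X)=\langle L\rangle,\qquad \mathbb E\delta(X)=\langle\Gamma L\rangle.\tag{3}$$

We also use two sign rules.

**(S1)** If $c_k\ge0$ for $k\le j$ and $c_k\le0$ for $k>j$, with both signs present, then $\mu^{-j}\sum_kc_k\mu^k$ is strictly decreasing for $\mu>0$. Such a series, if everywhere convergent, changes sign exactly once. The same holds with the signs reversed.

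**(S2)** If $f>0$ and $\rho$ is nonincreasing, then $\langle f\rho\rangle\ge\rho(1)\langle f\rangle$, because $(1-s)(\rho(s)-\rho(1))\ge0$. The inequality is strict if $\rho$ is strictly decreasing.

### A. Proof of Lemma 1

1) Zero effort gives payoff zero, so the expected reward of each type is at least its effort. Thus $e\le B$ and $\lambda\int e\le\mathbb E[R]\le B$, and we obtain a profile after changing $e$ on a null set.

Where $e(t)>0$, the first-order condition is

$$\mathbb E\Big[b(t,\mathbf t_{-i})\frac S{(S+e(t))^2}\Big]=1.\tag{4}$$

Differentiation under the expectation is justified by $S/(S+y)^2\le1/(4y)$. Bound $b$ by $B$ and let $e(t)\to\bar e$. This gives $B\,\mathbb E[S/(S+\bar e)^2]\ge1$, that is, $\bar e\le B\,\mathbb E\phi(X)$. Hence $\mathcal U=\bar e\lambda\int wx\le BJ$.

2) Put $c=B\,\mathbb E\phi(X)$, $e=cx$ and $e_0=cx_0$. Let $b(t)=0$ where $x(t)=0$, and otherwise let

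$$b(t)=\frac{c}{\mathbb E[X/(X+x(t))^2]}.$$

Since $x\le1$, we have $b\le B$. Condition (4) holds where $x>0$, and payoffs are concave in one's own effort. So $e$ is a BNE, and $\mathcal U=BJ$.

3) Types after $T$ exert no effort. Types up to $T$ all face the same payoff function. It is strictly concave because $\mathbb P(S>0)>0$, so they choose the same effort. ∎

### B. Proof of Lemma 2

For $\xi\in[0,1]$ let $\Delta_\xi(s)=1-\mathrm e^{-s\xi}-\xi(1-\mathrm e^{-s})$. The remainder formulas for linear interpolation and Taylor expansion of $y\mapsto\mathrm e^{-sy}$ give

$$\Delta_\xi(s)=s^2\int_0^1\min\{y(1-\xi),\,\xi(1-y)\}\,\mathrm e^{-sy}dy,\qquad \Gamma(s)=s^2\int_0^1(1-y)\,\mathrm e^{-sy}dy.$$

So $\Delta_\xi/\Gamma$ is the mean of the nondecreasing function $\min\{(1-\xi)y/(1-y),\,\xi\}$ under the density proportional to $(1-y)\mathrm e^{-sy}$. Its derivative in $s$ is minus the covariance of that function with $y$. Therefore

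$$\Delta_\xi/\Gamma\ \text{ is nonincreasing in }s\text{ and takes values in }[0,\xi].\tag{5}$$

It is positive if $0<\xi<1$.

Let $L_m(s)=\exp(-m(1-\mathrm e^{-s}))$. The Laplace transform of $X$ is $L_m\mathrm e^{-\Delta}$, where

$$\Delta=x_0\Gamma+\lambda\int\Delta_{x(t)}\,dt .$$

That of $a+K_{m-a}$ is $L_m\mathrm e^{-a\Gamma}$. Choose $a=\Delta(1)/\Gamma(1)$. By (5), $a\in[0,m]$, and $a=0$ only in the stated case. Also by (5), $\Delta\ge a\Gamma$ on $(0,1]$ and $\Delta\le a\Gamma$ on $[1,\infty)$. Thus $(1-s)(\mathrm e^{-\Delta}-\mathrm e^{-a\Gamma})\le0$ for all $s$, and (3) gives $\mathbb E\phi(X)\le h(a,m-a)$.

For any $a\in(0,m]$, the function $\rho=(1-\mathrm e^{-a\Gamma})/\Gamma$ is positive and strictly decreasing. By (3) and (S2),

$$g(m)-h(a,m-a)=\langle\Gamma L_m\rho\rangle>\rho(1)\,D(0,m).$$

The right side is nonnegative for $m\ge m^*$. ∎

### C. Proof of Theorem 1

Since $w$ is nonnegative and nonincreasing, $0\le x\le1$ and $\lambda\int x\le m$, we have $\lambda\int wx\le W(m)$. For every effective crowd $m$, Lemmas 1 and 2 therefore give

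$$\mathcal E\le W(m)\,h(a,m-a).\tag{6}$$

If $m\ge m^*$, the right side is at most $V(m)$, and it is smaller when $a>0$. ∎

### D. Proof of Theorem 2

We have $g(m)\le\mathbb E[1/(1+K_m)]\le1/m$ and $W(m)/m\to0$ as $m\to\infty$. So the positive continuous function $V$ vanishes at zero and at infinity, and it has a maximizer.

Let $Q(m)=W(m)/(\alpha+m)$, so that $V(m)=Q(m)H(0,m)$. The derivative $Q'(m)$ has the sign of

$$\alpha\,w(m/\lambda)-\int_0^m\big(w(u/\lambda)-w(m/\lambda)\big)\,du .$$

This expression is nonincreasing in $m$. Since $\alpha+m^*=m^*/\theta^*$, condition (2) says exactly that $Q'(m^*)\ge0$.

*Suppose that (2) holds.* Then $Q$ is nondecreasing on $[0,m^*]$. By (6) and Lemma 3, an equilibrium with $m<m^*$ satisfies

$$\mathcal E\le Q(m)H(a,m-a)<Q(m^*)H(0,m^*)=V(m^*).$$

This proves (b). Equilibria with $m\ge m^*$ are covered by Theorem 1, which gives (a) and the final assertions.

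*Suppose that (2) fails.* Then $Q$ is strictly decreasing on $[m^*,\infty)$. Lemma 3 gives $V(m)<V(m^*)$ for $m>m^*$, and also $V'(m^*)<0$. Hence every best plain deadline has $\lambda T<m^*$, and (b) fails.

Assume that some termination time strategy is nevertheless optimal. By Lemma 1, its profile $(a,\mathbf 1_{[0,T]})$ maximizes $J$. Put $\mu=\lambda T$. We claim that $D(a,\mu)<0$.

- If $a=0$, then $T$ is a best plain deadline. So $\mu<m^*$, and the claim follows.
- If $a>0$, optimality in $a$ gives $0=h_a=-\langle sL\rangle$, where $L$ is the Laplace transform of $a+K_\mu$. Rule (S2) with $f=sL$ and $\rho=-\Gamma/s$ gives $D=\langle\Gamma L\rangle<0$.

Let $\psi(y)=\mathbb E\phi(a+K_\mu+y)$. The claim says that $\psi'(0)>\psi(1)-\psi(0)$. We can thus fix a small $\xi\in(0,1)$ with

$$\gamma:=\psi(\xi)-\xi\psi(1)-(1-\xi)\psi(0)>0.$$

Change the profile to the constant $\xi$ on the window $(T-\xi\eta,\ T+(1-\xi)\eta]$. This preserves $\int x$. By continuity of $w$, it changes $\int wx$ by $o(\eta)$.

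The window contains one arrival with probability $\lambda\eta+O(\eta^2)$ and more than one with probability $O(\eta^2)$. Omitting the window changes the original $X$ with probability $O(\eta)$. Since $\phi$ is bounded, $\mathbb E\phi(X)$ increases by $\lambda\gamma\eta+O(\eta^2)$. So $J$ increases for small $\eta>0$, a contradiction. Hence (a) fails. ∎

### E. Proof of Corollary 1

By Theorem 2, an optimal equilibrium has $e_0=0$ and equals $\bar e$ on a set $A$ of positive measure. Choose $t<t'$ in $A$ such that $A\cap(t,t')$ has positive measure. We show that (4) cannot hold at both times.

This is immediate if the reward depends only on one's own time and is strictly decreasing where positive. That covers the linear rule and the version of earliest-$n$ analyzed in [1].

For the literal earliest-$n$ rule, $b(t,\cdot)\ge b(t',\cdot)$. With positive probability, no rival arrives before $t$ and at least $n$ arrive in $A\cap(t,t')$. On that event the inequality is strict and $S>0$. So the left side of (4) is strictly larger at $t$ than at $t'$. ∎

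### F. Proof of Theorem 3

For $N\le3$ we have $D_N<0$. For $N\ge4$, rule (S1) in the variable $p/(1-p)$ shows that $D_N$ changes sign once, from negative to positive. Since $\delta$ is bounded, $D_N(m/N)\to D(0,m)$ for each $m$. Hence $Np_N\to m^*$.

Lemma 1 holds with the same proof, with $\lambda\,dt$ replaced by $N\,dF$ and with $X=x_0+\sum_{j=1}^{N-1}x(t_j)$.

1) Put $y(s)=1-p+p\mathrm e^{-s}$ and $\Delta=\int\Delta_{x(t)}\,dF$. The Laplace transform of $X$ is $\mathrm e^{-sx_0}(y-\Delta)^{N-1}$. For the plain deadline it is $y^{N-1}$. The latter minus the former equals $\Gamma y^{N-2}\rho$, where

$$\rho=y\cdot\frac{1-\mathrm e^{-sx_0}}{s}\cdot\frac s\Gamma+\mathrm e^{-sx_0}\cdot\frac\Delta\Gamma\cdot\sum_{j=0}^{N-2}\Big(1-\frac\Delta y\Big)^j .$$

We have $\Delta_\xi'(s)=\xi(\mathrm e^{-s\xi}-\mathrm e^{-s})\ge0$, so $\Delta/y\in[0,1)$ is nondecreasing. Together with (5), this shows that every displayed factor of $\rho$ is nonnegative and nonincreasing.

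By (3) and (S2), the deadline raises $\mathbb E\phi(X)$ by at least $\rho(1)D_N(p)\ge0$. It also maximizes $\int wx\,dF$ subject to $\int x\,dF=p$.

2) Use the perturbation of Appendix-I.D in the variable $F(t)$. Now $\psi(y)=\mathbb E\phi(K+y)$, where $K$ is binomial with parameters $N-2$ and $F(T)$. Since $D_N(F(T))<0$, we can again choose $\xi$ with $\gamma>0$. Then $\mathbb E\phi(X)$ increases by $(N-1)\gamma\eta+O(\eta^2)$, while $\int wx\,dF$ changes by $o(\eta)$. ∎

### G. Proof of Theorem 4

By (4), a type with effort $e>0$ has expected reward

$$e+\frac{e^2\,\mathbb E[(S+e)^{-2}]}{\mathbb E[S(S+e)^{-2}]}.\tag{7}$$

*Upper bounds.* Let $\sigma=\mathbb ES=\lambda\int e$, which is finite as in Lemma 1. The variables $S$ and $(S+e)^{-2}$ are negatively correlated, so (7) is at least $e+e^2/\sigma$. In terms of the probability density $f=\lambda e/\sigma$, this gives

$$\mathcal E'\le\frac{\int wf}{1+\lambda^{-1}\int f^2}.\tag{8}$$

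Put $r=\sqrt{\kappa/\lambda}$ and $c=1-2r$. We may assume $\mathcal E'\ge c$, since otherwise the bound is immediate. Rearranging (8) and maximizing pointwise in $f$,

$$\mathcal E'\le c+\int\Big((w-c)f-\frac{\mathcal E'}\lambda f^2\Big)\le c+\frac\lambda{4c}\int(w-c)_+^2 .$$

The last integral is $(1+o(1))(2r)^3/(3\kappa)$. Hence $\mathcal E'\le1-(\tfrac43+o(1))r$.

For a deadline, $f$ is uniform on $[0,T]$. The right side of (8) can tend to one only if $T\to0$ and $\lambda T\to\infty$. It then equals

$$1-(1+o(1))\Big(\frac{\kappa T}2+\frac1{\lambda T}\Big)\le1-(\sqrt2+o(1))r.$$

*Lower bounds.* Implement $x=(1-t/\ell)_+$ or $x=\mathbf 1_{[0,\ell]}$ by Lemma 1, with $x_0=0$ and effective crowd $m\to\infty$. Since $\mathbb E\mathrm e^{-sX}\le\mathrm e^{-ms+ms^2/2}$, Chernoff's bound gives $\mathbb P(X\le m-m^{2/3})\le\exp(-m^{1/3}/2)$. Also $X/m\to1$ in probability. Uniformly in $\xi\in(0,1]$, therefore,

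$$\mathbb E\frac{\xi^2}{(X+\xi)^2}\le(1+o(1))\frac{\xi^2}{m^2}+\mathrm e^{-m^{1/3}/2},\qquad \mathbb E\frac X{(X+\xi)^2}\ge\mathbb E\phi(X)\ge\frac{1-o(1)}m .$$

Because $\lambda\ell\le2m$, formula (7) yields $\mathbb E[R]/\bar e\le m+\lambda\int x^2/m+o(1)$.

For the linear profile, $1-\mathcal E'\le(1+o(1))\big(\kappa\ell/3+4/(3\lambda\ell)\big)$, and we take $\ell=2/\sqrt{\kappa\lambda}$. For the deadline, $1-\mathcal E'\le(1+o(1))\big(\kappa\ell/2+1/(\lambda\ell)\big)$, and we take $\ell=\sqrt{2/(\kappa\lambda)}$. These match the upper bounds. ∎

## Appendix-II: Proof of Lemma 3

We divide the quadrant along the curve $\mu=m^*/(1+2a/3)$. Above it, $H$ increases when nature effort is replaced by contributors. Below it, $H$ increases when contributors are added.

### A. Series and Constants

Put $\epsilon=3-\alpha$ and $P(z)=(z+1)^2(z+2)^2$. The identity $\mu\,\mathbb Ef(K_\mu)=\mathbb E[K_\mu f(K_\mu-1)]$ gives $H_\mu=\mathbb E\,q_a(K_\mu)$. Here, with $z=k+a$,

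$$q_a(k)=\phi(z)+(\alpha+a)\big(\phi(z+1)-\phi(z)\big)+k\big(\phi(z)-\phi(z-1)\big)=\frac{\nu_k(z)}{P(z)},$$

$$\nu_k(z)=\epsilon(z^2+z-1)+2z+3-2k\Big(z-\frac4z-\frac2{z^2}\Big).$$

Terms multiplied by $k$ are omitted when $k=0$.

For any $\epsilon\in[0.25,0.26]$, each $\nu_k$ is convex on $z>0$. The values $\nu_k(k)$ for $k=0,\dots,4$ are

$$3-\epsilon,\quad 15+\epsilon,\quad 9+5\epsilon,\quad \tfrac13+11\epsilon,\quad 19\epsilon-12 .$$

For $k\ge5$,

$$-\nu_k(k)\ge1.74k^2-2.26k-11.8\ge0.8k^2.\tag{9}$$

So for such $\epsilon$, the coefficient $q_0(k)$ is positive for $k\le3$ and negative for $k\ge4$.

The proof needs the six rounded values below. They come from series $\sum_k u_km^k/k!$ with $|u_k|\le1$, for which truncation after $k=30$ causes an error below $10^{-8}$.

| $m$ | $\sum_{k\ge0}\delta(k)m^k/k!$ | $\sum_{k\ge2}k\,\delta(k)m^k/k!$ | $-g(m)/g'(m)-m$ |
|---|---|---|---|
| $6.35$ | $-0.0054$ | $4.705$ | $2.7476$ |
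| $6.36$ | $+0.0017$ | $4.749$ | $2.7421$ |

The first column of values gives $6.35<m^*<6.36$.

For $\alpha'\in\{2.74,2.75\}$, the signs just found let us apply (S1) to $\mathrm e^m\big(g(m)+(\alpha'+m)g'(m)\big)$. By the last column, this function is positive at $6.36$ when $\alpha'=2.74$, and negative at $6.35$ when $\alpha'=2.75$. It therefore has the same respective signs at $m^*$. Hence

$$2.74<\alpha<2.75,\qquad 0.25<\epsilon<0.26 .$$

Let $c_k=q_0(k)(m^*)^k/k!$. The definition of $\alpha$ gives $H_\mu(0,m^*)=0$, that is, $\sum_kc_k=0$. By (S1), $H(0,\cdot)$ has its unique maximum at $m^*$. The enclosures of $m^*$ and $\epsilon$ also give

$$\begin{gathered}c_0>0.68,\quad c_1>2.68,\quad c_2>1.43,\quad 0.32<c_3<0.35,\\ c_4>-0.55,\quad c_5>-1.04,\quad c_6>-1.12 .\end{gathered}\tag{10}$$

In Parts B and C, let $0<a\le\sqrt3$ and $\tau=1/(1+2a/3)$. Then $0.46<\tau<1$ and $a\tau=1.5(1-\tau)$.

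### B. Above the Curve: $D(a,\mu)>0$ for $\mu\ge m^*\tau$

Put $d_k=\delta(k)(m^*)^k/k!$ and $\rho_k=\tau^k\delta(k+a)/\delta(k)$. Then $D(a,m^*\tau)$ has the sign of $\sum_kd_k\rho_k$. By (1),

$$Z:=\sum_{k\ge2}d_k=|d_0|+|d_1|=\frac34+\frac{m^*}{36}>0.926 .$$

The table then gives $\sum_{k\ge2}kd_k<5.2Z$.

Differentiation shows that

$$3\delta'(z)+\delta(z)=\frac{(z^2-3z-8)^2+2}{(z+1)^4(z+2)^3}>0 .$$

So $\delta(k+a)\ge\mathrm e^{-a/3}\delta(k)$. By Jensen's inequality,

$$\sum_{k\ge2}d_k\rho_k\ge Z\bar\rho,\qquad \bar\rho:=\mathrm e^{-a/3}\tau^{5.2}.$$

We next show that $\rho_0,\rho_1<\bar\rho$. All three functions equal one at $a=0$. For a positive function $f$ of $a$, write $\Lambda f=-(1.5+a)(\ln f)'$. Then $\Lambda\bar\rho=5.7+a/3$.

For $a<\sqrt3$, using $\frac{1.5}{1+a}+\frac{2(1+a)}3\ge2$,

$$\Lambda\rho_0=(1.5+a)\Big(\frac{2a}{3-a^2}+\frac3{1+a}+\frac2{2+a}\Big)\ge a+4.5+\frac{1.5}{1+a}\ge\frac{35}6+\frac a3 .$$

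For $a<\sqrt3-1$,

$$\Lambda\rho_1=1+(1.5+a)\Big(\frac{2(1+a)}{3-(1+a)^2}+\frac3{2+a}+\frac2{3+a}\Big)\ge5.75+a .$$

Both exceed $\Lambda\bar\rho$. Outside these ranges the respective $\rho_k$ is nonpositive. Hence $\rho_0,\rho_1<\bar\rho$, and $\sum_kd_k\rho_k>0$.

The coefficients $\delta(k+a)$ are either all nonnegative or change sign once, from negative to positive. By (S1), $D(a,\mu)>0$ for all $\mu\ge m^*\tau$.

### C. Below the Curve: $H_\mu(a,\mu)>0$ for $0\le\mu\le m^*\tau$

We first prove that $q_a(k)\ge\beta_kq_0(k)$, where

$$\begin{gathered}\beta_0=\tau^3(0.6+0.4\tau),\qquad \beta_1=\beta_2=\tau^4,\qquad \beta_3=\tau^2-2.85(1-\tau),\\ \beta_4=1+0.21(1-\tau),\qquad \beta_k=1\quad(k\ge5).\end{gathered}$$

*Case $k=0$.* We have $\nu_0(a)/\nu_0(0)\ge1+0.8a=(6-\tau)/(5\tau)$, and

$$\frac{P(0)}{P(a)}=\tau^4\Big(1+\frac{1-\tau^2}8\Big)^{-2}\ge\tau^4\,\frac{1+\tau}2 .$$

The product is at least $\tau^3(6+5\tau-\tau^2)/10\ge\beta_0$.

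*Case $k=1$.* Expanding,

$$(1+a)\nu_1(1+a)=\nu_1(1)+(4\epsilon-1)a+\epsilon(4a^2+a^3)+\frac{4a^2}{1+a}.$$

This is at least $\nu_1(1)+2a^2\ge\nu_1(1)(1+a^2/9)$. Also $P(1+a)/P(1)=(1+a/2)^2(1+a/3)^2$. The claim follows from $(1+a)(1+a/2)^2\le\tau^{-3}$, which is the AM–GM inequality, and $(1+a/3)^2\le\tau^{-1}(1+a^2/9)$.

*Case $k=2$.* With $z=2+a$,

$$(1+a)\nu_2(z)=\epsilon(1+a)(5+5a+a^2)-(1+a)(1+2a)+16-\frac8z-\frac8{z^2}.$$

Using $\epsilon\ge1/4$ and $8/z^2\le2$, this is at least

$$\nu_2(2)+a\Big(\frac{(a-1)^2-3}4+\frac4{2+a}\Big)\ge\nu_2(2).$$

Also $P(2+a)/P(2)=(1+a/3)^2(1+a/4)^2$. The claim follows from $(1+a)(1+a/3)^2\le\tau^{-3}$ and $(1+a/4)^2\le\tau^{-1}$.

*Case $k=3$.* Here $\nu_3'(3)=7\epsilon-68/9\ge-1.9\,\nu_3(3)$, so convexity gives $\nu_3(3+a)\ge\nu_3(3)(1-1.9a)$. The ratio $v=P(3)/P(3+a)=(1+a/4)^{-2}(1+a/5)^{-2}$ lies in $[\tau^2,\tau]$. Hence $v(1-1.9a)\ge\tau^2-1.9a\tau=\beta_3$.

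*Case $k=4$.* Here $\nu_4(4)<0$ and $\nu_4'(4)/\nu_4(4)=(8.5-9\epsilon)/(12-19\epsilon)<0.873$. Also $P(4+a)/P(4)\ge1+11a/15$. By convexity,

$$q_a(4)\ge q_0(4)\,\frac{1+0.873a}{1+11a/15}\ge q_0(4)(1+0.14a\tau)=\beta_4q_0(4).$$

*Case $k\ge5$.* The function $\nu_k-q_0(k)P$ is convex and vanishes at $z=k$. We have

$$-\nu_k'(k)=2k+\frac8k+\frac8{k^2}-2-\epsilon(2k+1)\le2k,\qquad \frac{P'(k)}{P(k)}\ge\frac3k .$$

By (9), its derivative at $k$ is at least $-2k+2.4k>0$. So it is nonnegative for $z\ge k$, as required.

Now evaluate the minorant $M(\mu)=\sum_k\beta_kq_0(k)\mu^k/k!$ at $\mu=m^*\tau$. Subtract $\tau^7\sum_kc_k=0$ and discard the terms with $k\ge7$, which are then nonnegative:

$$M(m^*\tau)\ge\sum_{k=0}^6c_k(\beta_k\tau^k-\tau^7).$$

After division by $\tau^3(1-\tau)$, the right side equals

$$(0.6c_0-2.85c_3)+(c_0+1.21c_4)\tau+(c_0+c_1+c_3+c_4+c_5)\tau^2+\Big(\sum_{k=0}^6c_k\Big)\tau^3 .$$

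By (10), this exceeds $-0.59+2.09\tau^2+2.40\tau^3$, which is positive for $\tau>0.46$.

The coefficients of $M$ are positive for $k\le2$ and negative for $k\ge4$. They therefore change sign once, whatever the sign at $k=3$. By (S1), $\mathrm e^\mu H_\mu(a,\mu)\ge M(\mu)>0$ on $[0,m^*\tau]$.

### D. Completion of the Proof

By Part A, $H(0,\mu)<H(0,m^*)$ for $\mu\ne m^*$. If $a>0$ and $a+\mu\ge m^*$, Lemma 2 gives $H(a,\mu)<H(0,a+\mu)\le H(0,m^*)$. So $H$ attains its global maximum in the compact triangle $a+\mu\le m^*$.

Suppose that a maximizer has $a>0$. The directions $(0,1)$ and $(-1,1)$ are both feasible in the quadrant. The derivatives of $H$ in these directions are $H_\mu$ and $(\alpha+a+\mu)D$, so $H_\mu\le0$ and $D\le0$ at this point.

For $a>\sqrt3$ this is impossible, because $\delta(k+a)>0$ for all $k$. For $a\le\sqrt3$ it contradicts Part B or Part C. Every maximizer therefore has $a=0$, and hence $\mu=m^*$. ∎
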